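# A Short Proof of the Optimal Consensus Weights on Petal Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Jafarizadeh found the fastest consensus weights on symmetric and complete cored symmetric (CCS) Petal networks by block diagonalization and an inductive solution of semidefinite slackness conditions. We prove these weights optimal directly. The Perron vector of one tridiagonal matrix supplies the increments of two eigenvectors. Their signs bound the whole spectrum, and their equal absolute differences across edges show that no other weights do better. The argument applies to any $n\ge2$ identical leaves made of layers with biregular connections between consecutive layers. For the path and glued-tree leaves of the original paper, and for chains of them, it also shows that the optimum is unique. We correct the printed equation for the optimal rate of the symmetric network with path leaves.**

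*Index Terms*— **Distributed averaging, Petal networks, Optimal weights, Perron vector.**

## I. INTRODUCTION

In distributed averaging, each node of a network repeatedly replaces its value by a weighted combination of its own value and those of its neighbors. The Fastest Distributed Consensus (FDC) problem asks which weights bring the values to their mean most quickly. Xiao and Boyd [2] cast it as a semidefinite program, which can be solved numerically on a given graph.

In [1], Jafarizadeh gave the optimal weights in closed form for Petal networks, in which identical leaves meet at a central node or a complete core. The proof reduces the variables by symmetry as in [3], block diagonalizes in a Fourier basis, and compares the blocks by interlacing. It then solves the slackness equations by induction along a leaf. This is carried out separately for three families. Related work on stars [4], branches [5] and, recently, clique lifts [6] also proceeds by solving slackness equations. For the path, Boyd, Diaconis, Sun and Xiao [7] gave a short self-contained proof. We know of no such proof for Petal networks.

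Here we give one. It needs no symmetry reduction, change of basis or characteristic polynomials, and it treats all the leaves at once. Its general tools are known. Lemma 1 is the ground state representation (see [8]). Lemma 2 is weak duality for the program of [2], and its hypothesis (ii) corresponds to conditions (10) and (12-b) of [1]. Passing to increments is standard for birth–death chains (see [9]), and the alternation of signs that we use emerges from the induction in [1] as the substitution $s\mapsto-s$. The simplification is to write down both extreme eigenvectors from one positive vector, and to let that positivity control every other eigenvalue.

Section II contains the two lemmas. Section III states the results, Section IV proves them, and Section V concludes.

## II. PRELIMINARIES

### *A. Distributed Consensus*

Fix a connected graph with $N$ nodes and edge set $\mathcal E$. A real matrix $W$ is *admissible* if $W=W^T$, $W\mathbf 1=\mathbf 1$, and $W_{uv}=0$ for distinct nonadjacent $u,v$. It is determined by its edge weights, which may be negative. For every complex vector $h$,

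$$((I-W)h)_u=\sum_{v\sim u}W_{uv}(h_u-h_v),\qquad h^*(I-W)h=\sum_{\{u,v\}\in\mathcal E}W_{uv}|h_u-h_v|^2. \tag{1}$$

The FDC problem is to minimize, over admissible $W$, the largest modulus of an eigenvalue of $W$ on $\mathbf 1^\perp$:

$$r(W)=\|W-\mathbf 1\mathbf 1^T/N\|_2 .$$

If $r(W)<1$, then $W^t\to\mathbf 1\mathbf 1^T/N$, and $r(W)$ is the Second Largest Eigenvalue Modulus (*SLEM*). Allowing nonsymmetric matrices with row and column sums one does not lower the minimum of this norm, since symmetrizing cannot increase it.

### *B. Locating Eigenvalues*

We use two standard facts. By the Perron–Frobenius theorem, the spectral radius of a nonzero irreducible nonnegative matrix is a positive eigenvalue with a positive eigenvector. Also, if $W$ is symmetric and $h^TWh\le s\|h\|^2$ on a hyperplane, then at most one eigenvalue of $W$ exceeds $s$, because every plane meets that hyperplane nontrivially. Eigenvalues are always counted with multiplicity.

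*Lemma 1.* Let $A$ be real symmetric and $Az=\lambda z$, where $z$ is real with no zero entry. If $A_{uv}z_uz_v\ge0$ for all $u\ne v$, then $\lambda$ is the largest eigenvalue of $A$. If $A_{uv}z_uz_v\le0$ for all $u\neq v$, it is the smallest.

*Proof.* For real $h$, expanding the squares and using $Az=\lambda z$ gives

$$\sum_{u<v}A_{uv}z_uz_v\Big(\frac{h_u}{z_u}-\frac{h_v}{z_v}\Big)^2=\lambda\|h\|^2-h^TAh.\qquad\blacksquare$$

### *C. A Test for Optimality*

*Lemma 2.* Let $W$ be admissible and $0<s<1$. Suppose that

(i) $W$ has no eigenvalue below $-s$ and at most one above $s$;

(ii) there are nonzero complex vectors $x,y$ with $Wx=sx$, $Wy=-sy$, and $|x_u-x_v|=|y_u-y_v|$ on every edge.

Then $W$ is optimal and $r(W)=s$. Moreover, every optimal $W'$ satisfies $W'x=sx$ and $W'y=-sy$.

*Proof.* The eigenvalue above $s$ belongs to $\mathbf 1$, and $x,y\perp\mathbf 1$, so $r(W)=s$. By (1), every admissible $W'$ satisfies $x^*(I-W')x=y^*(I-W')y$. Hence $x^*W'x-y^*W'y$ does not depend on $W'$. Evaluating it at $W$ gives

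$$s(\|x\|^2+\|y\|^2)=x^*W'x-y^*W'y\le r(W')(\|x\|^2+\|y\|^2).$$

Thus $r(W')\ge s$. If equality holds, then $x$ and $y$ attain the extreme values $s$ and $-s$ of the Rayleigh quotient of $W'$ on $\mathbf 1^\perp$, so they are eigenvectors. $\blacksquare$

## III. MAIN RESULTS

### *A. Symmetric and CCS Petal Networks*

A *layered leaf* is a graph whose nodes are divided into layers $0,1,\dots,m$, where $m\ge1$, such that:

- layer $0$ is a single node, the *root*, and every edge joins consecutive layers;
- for $1\le i\le m$, each node of layer $i-1$ has $b_i\ge1$ neighbors in layer $i$, and each node of layer $i$ has $c_i\ge1$ neighbors in layer $i-1$.

In particular $c_1=1$. Take $n\ge2$ copies of such a leaf. Identifying their roots gives the *symmetric Petal network*. Joining their roots pairwise by *core edges* gives the *CCS Petal network*. The restriction $n\ge 2$ is also made in [1].

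Let $W$ be the admissible matrix with weight $w_i$ on the edges between layers $i-1$ and $i$, where

$$\begin{aligned}
&\text{symmetric:}&& w_1=\frac{2}{2+nb_1},&& w_i=\frac1{b_i+c_i}\quad(2\le i\le m),\\
&\text{CCS:}&& \text{core weight }\frac1n,&& w_i=\frac1{b_i+c_i}\quad(1\le i\le m).
\end{aligned}\tag{2}$$

Put $p_i=b_iw_i$ and $q_i=c_iw_i$. In the symmetric case let $a=1$. In the CCS case let $a=0$ and $q_0=1$. In both cases $p_i+q_i=1$ for $a<i\le m$. Define the tridiagonal matrix, indexed by $a,\dots,m$,

$$T=\begin{bmatrix}1-q_a&p_{a+1}&&\\ q_a&0&\ddots&\\ &\ddots&\ddots&p_m\\ &&q_{m-1}&0\end{bmatrix},$$

and let $s$ be its spectral radius.

***Theorem 1.*** *On a symmetric or CCS Petal network with $n\ge2$ identical layered leaves, the weights (2) solve the FDC problem, and the optimal SLEM is $s\in(0,1)$. If $\min(b_i,c_i)=1$ for every $i$, no other admissible matrix is optimal.*

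In the CCS case $T$ does not involve $n$, so the optimal *SLEM* is independent of the number of leaves. The next three subsections recover the weights of [1].

### *B. Path Leaves*

The leaf of order $(m,k)$, with $m\ge2$, consists of $k$ paths of length $m$ with common endpoints. Here $b_1=c_m=k$, and all other $b_i,c_i$ equal $1$. The optimal weight is therefore $1/2$ on interior edges and $1/(k+1)$ at the far endpoint. At the root it is $2/(2+nk)$ in the symmetric network and $1/(k+1)$ in the CCS network.

Define polynomials by $R_0=1$, $R_1=(k+1)\lambda$ and $R_{l+1}=2\lambda R_l-R_{l-1}$. Equivalently, $R_l(\cos\theta)=\cos l\theta+k\cot\theta\,\sin l\theta$.

*Corollary 1.* For $n\ge2$ path leaves of order $(m,k)$, the optimal *SLEM* is the largest real root of

$$\big((nk+2)\lambda-nk\big)R_{m-1}(\lambda)=2R_{m-2}(\lambda)\qquad\text{(symmetric)},\tag{3-a}$$

$$\big((k+1)\lambda^2-k\big)R_{m-1}(\lambda)=\lambda R_{m-2}(\lambda)\qquad\text{(CCS)}.\tag{3-b}$$

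For $(n,m,k)=(2,2,2)$ these roots are $(1+\sqrt2)/3=0.80473\ldots$ and $\sqrt7/3=0.88191\ldots$, as in Tables 1 and 2 of [1].

Equation (3-a) replaces equation (24) of [1], which is incorrect as printed. For $(2,2,1)$, the path on five nodes, that equation reads $\sin2\theta=0$ and would give *SLEM* zero. Both (3-a) and Table 1 of [1] give $\cos(\pi/5)$.

### *C. Symmetric and Asymmetric $G$ Leaves*

These leaves consist of two trees glued along their bottom levels, with a constant branching number at each level. Thus $(b_i,c_i)=(k_i,1)$ in the first tree and $(b_i,c_i)=(1,k_i)$ in the second, however the gluing is done. The unique optimal weights are $1/(1+k_i)$, except for $2/(2+nk_1)$ at a central node and $1/n$ on a core. The symmetric leaf $G_{m,k}$ is the case $k_i\equiv k$.

### *D. Extended Leaves*

Combined leaves are described in [1] through a pictured example. Theorem 1 covers every combination that is layered. In particular it covers, with uniqueness, any end-to-end chain of the leaves above.

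It is also remarked in [1] that path, tree, lollipop, semi-complete and ladder branches (see [3, 5]) may be added. We consider the same branch attached at the far end of every leaf, with constant branching at each level in the case of a tree. The result is a layered leaf, apart from cliques of the following kind.

*Corollary 2.* In a network as in Theorem 1, choose any collection of layers $S$ of individual leaves, each of index $i\ge1$, such that all nodes of $S$ have the same neighbors. Turn each $S$ into a clique with edge weight $(1-q_i-p_{i+1})/|S|$, where $p_{m+1}=0$, and keep the weights (2) elsewhere. These weights are optimal on the enlarged graph, with the same *SLEM* $s$.

## IV. PROOF OF MAIN RESULTS

Subsections A–C prove optimality, D proves uniqueness, and E proves the corollaries.

### *A. Two Sequences from One Perron Vector*

By Perron–Frobenius, $s>0$ and $Td=sd$ for some positive vector $d=(d_a,\dots,d_m)$. With $p_{m+1}=d_{m+1}=0$, this says

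$$sd_a=(1-q_a)d_a+p_{a+1}d_{a+1},\qquad sd_i=q_{i-1}d_{i-1}+p_{i+1}d_{i+1}\quad(a<i\le m).\tag{4}$$

For $a\le i\le m$ define

$$f_i=d_a+\dots+d_i,\qquad g_i=(-1)^i\,\frac{q_id_i+p_{i+1}d_{i+1}}{1+s},$$

and set $f_{a-1}=0$ and $g_{a-1}=(-1)^{a-1}\,2(1-q_a)d_a/(1+s)$. By (4), the numerators of $|g_{i-1}|$ and $|g_i|$ add up to $(1+s)d_i$; for $i>a$ this uses $p_i+q_i=1$. Therefore

$$f_i-f_{i-1}=d_i,\qquad g_i-g_{i-1}=(-1)^id_i\qquad(a\le i\le m).\tag{5}$$

If a vector takes the value $h_i$ throughout layer $i$ of a leaf, for each $i$, then by (1) the matrix $I-W$ acts on layers $i\ge1$ of that leaf as

$$(\Lambda h)_i=q_i(h_i-h_{i-1})-p_{i+1}(h_{i+1}-h_i).$$

In the CCS case we define $(\Lambda h)_0$ by the same formula. We have

$$(\Lambda f)_i=(1-s)f_i,\qquad(\Lambda g)_i=(1+s)g_i\qquad(a\le i\le m).\tag{6}$$

Indeed, adding rows $a,\dots,i$ of (4) gives $sf_i=f_i-q_id_i+p_{i+1}d_{i+1}$, which is the first identity. By (5), the second is the definition of $g_i$. At $i=m$ the first identity reads $(1-s)f_m=q_md_m>0$, so $s<1$.

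Fix complex numbers $\varepsilon_1,\dots,\varepsilon_n$ of modulus one and sum zero, for instance the $n$-th roots of unity. It remains to check the hypotheses of Lemma 2.

### *B. Symmetric Petal Network*

Here $f_0=0$ and $q_1=w_1$. On layer $i$ of leaf $j$ put

$$x=\varepsilon_jf_i,\qquad y=g_i.$$

By (6), the equations $Wx=sx$ and $Wy=-sy$ hold away from the central node. They hold there too: the value of $(I-W)x$ is $-p_1d_1\sum_j\varepsilon_j=0$, and by the choice of $w_1$ the value of $(I-W)y$ is

$$nb_1w_1d_1=2(1-w_1)d_1=(1+s)g_0.$$

Together with (5), this proves (ii).

The vector $y$ has no zero entry and changes sign across every edge, so $-s$ is the smallest eigenvalue of $W$ by Lemma 1. Now delete the central row and column of $W$. By (6) and $f_0=0$, the values $f_i$ form a positive eigenvector of the remaining matrix, with eigenvalue $s$. By Lemma 1, $h^TWh\le s\|h\|^2$ on the hyperplane of vectors that vanish at the center. This proves (i). $\blacksquare$

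### *C. CCS Petal Network*

Here $f_{-1}=g_{-1}=0$, so $f_0=g_0=d_0$ by (5). Let $e$ be the indicator vector of the roots, and put

$$A=W-ee^T/n.$$

The subtraction cancels the core weights, so $A$ acts on each leaf separately. On a vector with layer values $h_i$ and $h_{-1}=0$, the matrix $I-A$ acts as $\Lambda$. This includes the root, where it gives $h_0-p_1(h_1-h_0)$.

By (6), on each leaf $A$ has the positive eigenvector $f$ with eigenvalue $s$ and the alternating eigenvector $g$ with eigenvalue $-s$. By Lemma 1 the spectrum of $A$ lies in $[-s,s]$. Since $h^TWh\ge h^TAh$, with equality on the hyperplane $e^\perp$, (i) follows.

On layer $i$ of leaf $j$ put

$$x=\varepsilon_jf_i,\qquad y=\varepsilon_jg_i.$$

These eigenvectors of $A$ are orthogonal to $e$, so $Wx=sx$ and $Wy=-sy$. They coincide on the core, and by (5) their differences have equal modulus on every leaf edge. This proves (ii). $\blacksquare$

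### *D. Uniqueness*

Let $W'$ be optimal and put $\Delta=W'-W$. By Lemma 2, $\Delta$ annihilates $\mathbf 1$, $x$ and $y$. For a node in layer $i\ge1$, let $\alpha$ and $\beta$ be the sums of $\Delta$ over its edges to layers $i-1$ and $i+1$ respectively, so $\beta=0$ if $i=m$. By (5), the equations $\Delta x=\Delta y=0$ at this node read

$$\alpha d_i-\beta d_{i+1}=0,\qquad\alpha d_i+\beta d_{i+1}=0.$$

Hence $\alpha=\beta=0$.

Now assume $\min(b_i,c_i)=1$ for all $i$, and take an edge between layers $i-1$ and $i$. If $c_i=1$, it is the only term of $\alpha$ at its outer end. Otherwise $b_i=1$ and $i\ge2$, and it is the only term of $\beta$ at its inner end. So $\Delta$ vanishes on all leaf edges, which settles the symmetric case.

In the CCS case only the core block of $\Delta$ remains. It annihilates $\mathbf 1$ and every permitted choice of $\varepsilon$. These vectors include the basis $(\omega^{jl})_{j=1}^n$, $0\le l<n$, where $\omega$ is a primitive $n$-th root of unity. Thus $\Delta=0$, and Theorem 1 is proved. $\blacksquare$

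### *E. The Corollaries*

*Proof of Corollary 1.* In the equation $Td=\lambda d$ put $\varphi_i=w_id_i$ for $1\le i\le m$. Rows $2,\dots,m$ become

$$2\lambda\varphi_i=\varphi_{i-1}+\varphi_{i+1}\quad(2\le i<m),\qquad(k+1)\lambda\varphi_m=\varphi_{m-1}.$$

Equivalently, $\varphi_{m-l}=R_l(\lambda)\varphi_m$ for $0\le l<m$. In the symmetric case the remaining row is $((nk+2)\lambda-nk)\varphi_1=2\varphi_2$. In the CCS case the remaining rows are $d_0=(k+1)\lambda\varphi_1-\varphi_2$ and $\lambda d_0=k\varphi_1$. So a nonzero solution exists exactly when (3-a), respectively (3-b), holds. The largest real eigenvalue of $T$ is $s$. $\blacksquare$

For $m\ge3$, solving the CCS rows from the other end, starting at $d_0=1$, gives the equivalent equation (44) of [1].

*Proof of Corollary 2.* Let $P_S$ be the orthogonal projection onto the vectors supported on $S$ with sum zero. As observed in [5], such vectors are eigenvectors of $W$, here with eigenvalue $\mu_S=1-q_i-p_{i+1}$. The new matrix is $W-\sum_S\mu_SP_S$. The change only moves some eigenvalues to zero, so (i) persists. The vectors $x,y$ are constant on each $S$, so (ii) persists as well. Lemma 2 applies. $\blacksquare$

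## V. CONCLUSION

For $n\ge2$ identical layered leaves, the optimal Petal weights have a simple explanation. The choice $w_i=1/(b_i+c_i)$ removes the diagonal term from the recurrence for increments. Alternating the increments then turns an eigenvector for $s$ into one for $-s$, and the central or core weight makes this work at the root as well. The two eigenvectors have the same energy (1) under every choice of weights, so no reweighting can pull both ends of the spectrum inward.
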